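# Residual stability of the Inexact Proximal Point Algorithm: a threshold at dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along the exact Proximal Point Algorithm the residual $\|\nabla F_\mu(x^k)\|$ never increases, so a stopping test that has been passed stays passed. We ask whether this survives a small persistent error. Let $A_n(\eta)$ be the supremum of the residuals that the inexact algorithm can ever reach on a convex function of $n$ variables, starting from residual one, under gradient noise $\eta\le1$. We prove that $A_1(\eta)=1$ and that, as $\eta\to0$,
$$A_2(\eta)=1+(2\pi+o(1))\eta,\qquad A_3(\eta)=1+\Theta\big(\ln^{-2}(1/\eta)\big).$$
For $n\ge4$ we prove $A_n(\eta)=e^{\Theta(n)}$, uniformly in $\eta\in(0,1]$. Thus the residual always has a bound independent of the objective and of the number of iterations, but its monotonicity is stable under small noise if and only if $n\le3$. The lower bounds hold for objectives with a sharp minimum.

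## 1. Introduction

We consider the problem
$$F^*=\min_{x\in\mathbf R^n}F(x),$$
with $F:\mathbf R^n\to(-\infty,\infty]$ proper, convex and lower semicontinuous. The Inexact Proximal Point Algorithm (IPPA) of Rockafellar [13], with stepsize $\mu$ and tolerance $\delta$, produces points satisfying
$$\|x^{k+1}-\mathrm{prox}^F_\mu(x^k)\|\le\delta. \tag{1}$$
Its usual optimality measure is the *residual* $\|\nabla F_\mu(x^k)\|$, where $F_\mu$ is the Moreau envelope. The residual differs from the computable quantity $\|x^k-x^{k+1}\|/\mu$ by at most $\delta/\mu$.

For $\delta=0$ the residual is well understood. It is nonincreasing, and its worst-case value is $\mathrm{dist}_{X^*}(x^0)/(\mu(k+1))$. This value was conjectured in [14] and established by Gu and Yang [7]; see also [3].

Pătraşcu and Irofti [12] study nonvanishing errors under Hölderian growth,
$$\gamma\text{-HG}:\qquad F(x)-F^*\ge\sigma_F\,\mathrm{dist}^\gamma_{X^*}(x).$$
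For weak sharp minima ($\gamma=1$) and $\delta<\mu\sigma_F$, they show that IPPA comes within distance $\delta$ of the optimal set $X^*$ in finitely many steps. Their restarted scheme ends each epoch with a residual test. It relies on the fact that, for any convex $F$ with a minimizer, *some* iterate reaches a residual $O(\delta/\mu)$ within $\lceil \mathrm{dist}_{X^*}(x^0)/\delta\rceil$ steps.

This leaves open what happens afterwards. **Once the residual is small, how large can a persistent error make it again?** In particular, if the noise is negligible compared with the current residual, is the residual almost monotone from then on?

The estimates known to us do not answer this. In the last-iterate bound of Bravo, Cominetti and Pavez-Signé [5] for inexact Krasnosel'skii–Mann iterations, a constant tolerance contributes a term of order $\delta\sqrt k$. Le, Mordukhovich and Théra [10] handle nonsummable errors by adding a Tikhonov term. Residual bounds deduced from the distance estimates of [12] depend on $\sigma_F$. Koren and Segal [9] raised the question of dimension dependence for a different last-iterate quantity, the objective gap of the stochastic subgradient method.

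The answer turns out to be governed by the borderline case of Sard's theorem. Whitney [15] constructed functions that are nonconstant on a connected set of critical points. Such functions exist with Lipschitz gradient in three variables, but not in two (Besicovitch and Schoenberg [4], Bates [1]). Ferry [6] found a related threshold, between $\mathbf R^3$ and $\mathbf R^4$, for critical values of distance functions. The role of Sard-type conditions in perturbed *nonconvex* dynamics is well known [2, 8]. A convex function has at most one critical value, and here the phenomenon appears instead on the sphere of directions around the last iterate.

**Contributions.** The quantity $A_n(\eta)$ of the abstract is defined precisely in Section 2.

*A bound for all times.* We show that $A_n(\eta)\le3^{5n+1}$ for $\eta\le1$, with no growth, smoothness or boundedness assumption.

*Sharp orders in every dimension.* We prove matching upper and lower bounds:
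$$\begin{aligned}
[n=1]\qquad&A_1(\eta)=1,\\
[n=2]\qquad&A_2(\eta)=1+(2\pi+o(1))\,\eta,\\
[n=3]\qquad&A_3(\eta)=1+\Theta\big(\ln^{-2}(1/\eta)\big),\\
[n\ge4]\qquad&A_n(\eta)=e^{\Theta(n)}\quad\text{for all }0<\eta\le1.
\end{aligned}$$
Since $A_n(0)=1$, the function $A_n$ is continuous at zero exactly when $n\le3$.

*Stopping criterion.* After $\lceil\mathrm{dist}_{X^*}(x^0)/\delta\rceil$ steps, *every* iterate has residual at most $e^{O(n)}\delta/\mu$. The exponential factor is necessary, even under $\gamma$-HG.

### 1.1. Notations and preliminaries

Norms are Euclidean, and $S^{n-1}$ is the unit sphere of $\mathbf R^n$. We write
$$F_\mu(x)=\min_z\Big\{F(z)+\tfrac1{2\mu}\|z-x\|^2\Big\}$$
and denote the minimizer by $\mathrm{prox}^F_\mu(x)$. For a sequence satisfying (1), put
$$p^k=\mathrm{prox}^F_\mu(x^k),\qquad g^k=\nabla F_\mu(x^k)=\frac{x^k-p^k}{\mu}\in\partial F(p^k),\qquad F_k=F(p^k).$$
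Conversely, $g\in\partial F(p)$ implies $p=\mathrm{prox}^F_\mu(p+\mu g)$.

Besides elementary convex analysis, we use three classical facts.

- The coarea formula for Lipschitz functions.
- The isoperimetric inequality on a two-dimensional sphere of radius $R$ [11]: an open set of area $V$ and boundary length $P$ satisfies $P^2\ge4\pi V-V^2/R^2$.
- A uniformly bounded sequence of nonempty compact connected sets has a subsequence converging in Hausdorff distance, and the limit is compact and connected.

*Paper structure.* Section 2 defines $A_n$. Section 3 relates IPPA runs to configurations of directions. Sections 4 and 5 treat $n\le3$ and $n\ge4$, and Section 6 returns to the stopping criterion. Appendix A contains the proofs, and Appendix B two geometric lemmas.

## 2. The residual of the Inexact Proximal Point algorithm

An *$\eta$-run* is a sequence $x^0,\dots,x^N$ satisfying (1) with $\mu=1$ and $\delta=\eta$. Define
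$$A_n(\eta)=\sup\big\{\|g^N\|:\ \|g^0\|\le1\big\},$$
where the supremum is over all proper, convex, lower semicontinuous $F$ on $\mathbf R^n$, all $N\ge0$ and all $\eta$-runs.

The normalization loses nothing. Replacing $F$ by $F(\mu\epsilon\,\cdot)/(\mu\epsilon^2)$ and $x^k$ by $x^k/(\mu\epsilon)$ shows that $A_n$ is the best function for which every IPPA sequence obeys
$$\|\nabla F_\mu(x^k)\|\le\epsilon\quad\Longrightarrow\quad\sup_{j\ge k}\|\nabla F_\mu(x^j)\|\le\epsilon\,A_n\Big(\frac{\delta}{\mu\epsilon}\Big). \tag{2}$$

**Lemma 2.1.** *Every $\eta$-run has the following properties.*

*(i) $\|g^k\|^2\le\|g^{k-1}\|^2+\eta^2$.*

*(ii) If $n=1$, then $|g^N|\le\max\{|g^0|,\eta\}$. Hence $A_1(\eta)=1$ for $\eta\le1$.*

*(iii) If $F$ is separable in some orthonormal basis, for instance quadratic, then $\|g^N\|^2\le\|g^0\|^2+n\eta^2$.*

*Proof.* See Appendix A.

Part (i) gives $A_n(0)=1$, but for $\eta>0$ it gives no bound uniform in $N$. Part (iii) shows that the amplification rates found below cannot occur on quadratics.

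**Remark 1.** A convex function with $L$-Lipschitz gradient is a Moreau envelope $F_\mu$ for each $\mu\le1/L$. Our results therefore also describe the Gradient Method with such a stepsize and gradient errors of norm at most $\delta/\mu$.

## 3. Geometry of IPPA runs

Let $0<\eta\le1$. To bound $A_n(\eta)$ from above, it suffices to consider runs with $\|g^0\|\le1<\|g^N\|$. After discarding initial iterates, translating, and adding a constant to $F$, we may assume that
$$\|g^0\|\le1<\|g^k\|\quad(1\le k\le N),\qquad p^N=0,\qquad F(0)=0.$$
We call such a run *normalized*. The origin need not be a minimizer.

**Lemma 3.1.** *In a normalized run, $0<F_k\le\langle g^k,p^k\rangle$ for $k<N$. For these $k$ define*
$$u^k=\frac{p^k}{\|p^k\|},\qquad h_k=\frac{F_k}{\|p^k\|},\qquad w^k=\frac{F_k}{\langle g^k,p^k\rangle}\,g^k .$$
*Then the following hold.*

*(i) $\min_{j>k}\sqrt{\|g^j\|^2-\eta^2}\le h_k\le\|w^k\|\le\|g^k\|$.*

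*(ii) $\langle w^k,u^j\rangle\le h_j$ for $j\le k<N$, with equality when $j=k$.*

*(iii) There is a map $v:[1,\|g^N\|)\to S^{n-1}$ such that*
$$\langle v(L),v(L')\rangle\le\frac{L+\eta}{L'-\eta}\qquad\text{for }L<L'. \tag{3}$$

*Proof.* See Appendix A.

By (3), well-separated residual levels need well-separated directions. This turns the upper bound into a packing problem on the sphere.

For the lower bounds, given a compact set $Z\subset\mathbf R^n$, put
$$F_Z(x)=\max\Big\{\max_{z\in Z}\langle z,x\rangle,\ \tfrac12\|x\|\Big\}.$$
This function is convex and positively homogeneous. It has a sharp minimum at the origin, with $\sigma_F=1/2$.

**Lemma 3.2.** *Let $Y\subset\mathbf R^n$ be compact and connected, and let $0\le\kappa<\eta$. Suppose that, for every $y\in Y$, the maximum of $\langle\cdot,y\rangle$ on $Z$ exceeds $\|y\|/2$ and all maximizers lie within distance $\kappa$ of $y$. Then for any $y',y''\in Y$ there is an $\eta$-run for $F_Z$, with $N\ge1$, such that*
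$$g^0\in\partial F_Z(y'),\qquad g^N\in\partial F_Z(y''),\qquad p^0=Ny',\qquad p^N=0 .$$

*Proof.* See Appendix A.

Thus the noise can steer the run through any connected set of directions on which the subgradients are almost radial.

**Remark 2.** Our upper bounds on $A_n$ use only that $g^k\in\partial F(p^k)$ and that $p^{k-1}-p^k$ is a positive multiple of a vector within distance $\eta$ of $g^k$. They therefore hold for arbitrary stepsizes $\mu_k$, provided $\|x^k-p^{k-1}\|\le\eta\mu_k$.

## 4. Residual amplification in dimensions two and three

**Theorem 4.1.** *For $0<\eta<1$,*
$$A_2(\eta)^2\le\exp\Big(\frac{4\pi\eta}{\sqrt{1-\eta^2}}\Big)+\eta^2 .$$
*Moreover, $\lim_{\eta\to0}(A_2(\eta)-1)/\eta=2\pi$.*

*Proof.* See Appendix A.

The nearly extremal runs spiral toward their endpoint, gaining almost $\eta$ per radian during almost one full turn. The upper bound shows that further turns and oscillations add nothing at first order.

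**Theorem 4.2.** *There are absolute constants $c,C,\eta_0>0$ such that*
$$\frac{c}{\ln^2(1/\eta)}\le A_3(\eta)-1\le\frac{C}{\ln^2(1/\eta)}\qquad\text{for }0<\eta\le\eta_0 .$$

*Proof.* See Appendix A.

Suppose we want the residual never to exceed $1+\epsilon$ times its initial value. In the plane, a relative noise level of about $\epsilon/(2\pi)$ is admissible. In $\mathbf R^3$ the admissible level is $\exp(-\Theta(\epsilon^{-1/2}))$. The next section shows that in $\mathbf R^4$, for small $\epsilon$, no positive level is admissible.

## 5. Residual amplification in higher dimensions

Put $\Lambda=\sqrt{51/50}$.

**Theorem 5.1.** *For all $n\ge1$ and $0<\eta\le1$,*
$$\Lambda^{\lfloor n/4\rfloor}\le A_n(\eta)\le3^{5n+1}.$$
*For each $n\ge4$ there is a single function $F_Z$ on $\mathbf R^n$ that admits, for every $\eta>0$, an $\eta$-run with $\|g^0\|=1$ and $\|g^N\|=\Lambda^{\lfloor n/4\rfloor}$.*

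*Proof.* See Appendix A.

Since $\sigma_F=1/2$ and $\eta$ is arbitrary, this amplification occurs well inside the regime $\delta<\mu\sigma_F$ of [12]. There the distance to $X^*$ decreases by a fixed amount at every step until the final approach. Meanwhile the residual can grow by a factor exponential in $n$.

**Remark 3.** We do not determine the base of the exponential in Theorem 5.1, or the constants in Theorem 4.2. The runs given by Lemma 3.2 are very long, and we do not optimize their length. Our lower bounds concern guarantees that are uniform in the number of iterations.

## 6. The stopping criterion under persistent noise

**Corollary 6.1.** *(i) Let $X^*\ne\emptyset$ and $\delta>0$. Every IPPA sequence satisfies*
$$\|\nabla F_\mu(x^k)\|\le3^{5n+2}\,\frac\delta\mu\qquad\text{for all }k\ge\Big\lceil\frac{\mathrm{dist}_{X^*}(x^0)}{\delta}\Big\rceil .$$

*(ii) Let $n\ge4$, $\gamma\ge1$ and $\mu,\delta>0$. There are a function satisfying $\gamma$-HG for some $\sigma_F>0$ and a periodic IPPA sequence with*
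$$\limsup_{k\to\infty}\|\nabla F_\mu(x^k)\|\ge\frac12\,\Lambda^{\lfloor n/4\rfloor}\,\frac\delta\mu .$$

*Proof.* See Appendix A.

In fixed dimension, a residual test at the noise level can therefore be replaced by an iteration count, at the price of a constant factor. That factor is necessarily exponential in $n$, whereas stopping at the first passage, as in [12], gives a dimension-free constant.

## References

1. Bates, S.M.: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Amer. Math. Soc. **117**, 279–283 (1993)
2. Benaïm, M., Hofbauer, J., Sorin, S.: Stochastic approximations and differential inclusions. SIAM J. Control Optim. **44**, 328–348 (2005)
3. Berg Thomsen, D., Upadhyaya, M., Goujaud, B., Dieuleveut, A., Taylor, A.: Finding simple proofs for first-order optimization. arXiv:2607.08753 (2026)
4. Besicovitch, A.S., Schoenberg, I.J.: On Jordan arcs and Lipschitz classes of functions defined on them. Acta Math. **106**, 113–136 (1961)
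5. Bravo, M., Cominetti, R., Pavez-Signé, M.: Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. arXiv:1705.09340 (2017)
6. Ferry, S.: When ε-boundaries are manifolds. Fund. Math. **90**, 199–210 (1976)
7. Gu, G., Yang, J.: Tight convergence rate in subgradient norm of the proximal point algorithm. arXiv:2301.03175 (2023)
8. Hurley, M.: Chain recurrence, semiflows, and gradients. J. Dynam. Differential Equations **7**, 437–456 (1995)
9. Koren, T., Segal, S.: Open problem: Tight convergence of SGD in constant dimension. Conference on Learning Theory (2020)
10. Le, B.K., Mordukhovich, B.S., Théra, M.A.: Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536 (2026)
11. Osserman, R.: The isoperimetric inequality. Bull. Amer. Math. Soc. **84**, 1182–1238 (1978)
12. Pătraşcu, A., Irofti, P.: Complexity of inexact proximal point algorithm for minimizing convex functions with Holderian growth. arXiv:2108.04482 (2021)
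13. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
14. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. **27**, 1283–1313 (2017)
15. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)

## Appendix A

**Proof of Lemma 2.1.** Put $e=x^k-p^{k-1}$ and $\Delta=g^k-g^{k-1}$. Since $p^k-p^{k-1}=e-g^k$, monotonicity of $\partial F$ gives $\langle\Delta,e-g^k\rangle\ge0$. Hence
$$\|g^k\|^2-\|g^{k-1}\|^2=2\langle\Delta,g^k\rangle-\|\Delta\|^2\le2\langle\Delta,e\rangle-\|\Delta\|^2\le\eta^2 .$$
For $n=1$, the monotonicity inequality says that $g^k$ lies between $g^{k-1}$ and $e$, which gives (ii). Applying (ii) to each coordinate gives (iii). ∎

**Proof of Lemma 3.1.** For $1\le k\le N$ put $d^k=p^{k-1}-p^k$. Then $\|d^k-g^k\|\le\eta<\|g^k\|$. So $d^k\ne0$, and
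$$F_{k-1}-F_k\ge\langle g^k,d^k\rangle\ge\tfrac12\big(\|g^k\|^2-\eta^2+\|d^k\|^2\big)\ge\sqrt{\|g^k\|^2-\eta^2}\,\|d^k\|>0. \tag{4}$$
Thus $F_0>\dots>F_N=0$. The subgradient inequality at $p^k$, evaluated at the origin, gives $F_k\le\langle g^k,p^k\rangle$.

(i) Sum (4) over the indices $j>k$ and use $\sum_{j>k}\|d^j\|\ge\|p^k\|$. This gives the first inequality. The other two follow from $h_k=\langle w^k,u^k\rangle$ and $F_k\le\langle g^k,p^k\rangle$.

(ii) Let $\lambda=F_k/F_j\in(0,1]$. Convexity gives $F(\lambda p^j)\le\lambda F_j=F_k$, so $\langle g^k,\lambda p^j-p^k\rangle\le0$. Therefore $\lambda\langle w^k,p^j\rangle\le F_k$, that is, $\langle w^k,p^j\rangle\le F_j$.

(iii) Let $k=k(L)<N$ be the last index with $\|g^k\|\le L$, and put $v(L)=u^k$. By (i),
$$\sqrt{L^2-\eta^2}\le h_k\le\|w^k\|\le L .$$
Hence $\|w^k-h_ku^k\|^2=\|w^k\|^2-h_k^2\le\eta^2$. For $L'>L$ we have $k'=k(L')\ge k$, and (ii) gives
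$$h_{k'}\langle u^{k'},u^k\rangle\le\langle w^{k'},u^k\rangle+\eta\le L+\eta .$$
Since $h_{k'}\ge L'-\eta>0$, this proves (3). ∎

**Proof of Lemma 3.2.** For $y\in Y$, the set $\partial F_Z(y)$ is the convex hull of the maximizers, so it lies within distance $\kappa$ of $y$. Fix $\kappa'\in(\kappa,\eta)$ and let
$$U=\{y:\ \|g-y\|<\kappa'\ \text{ for all }g\in\partial F_Z(y)\}.$$
This set is open, because $\partial F_Z$ is upper semicontinuous with compact values. The component of $U$ containing $Y$ is open and connected, so it contains a polygonal path from $y'$ to $y''$.

The path has finite length and the harmonic series diverges. So for large $N$ we can choose points $y^0=y',y^1,\dots,y^N=y''$ on it with
$$\|y^k-y^{k-1}\|\le\frac{\eta-\kappa'}{N-k+1}.$$
Pick $g^k\in\partial F_Z(y^k)$, and set $p^k=(N-k)y^k$ and $x^k=p^k+g^k$. Positive homogeneity gives $g^k\in\partial F_Z(p^k)$, also for $k=N$. Thus $p^k$ is the proximal point of $x^k$. Finally,
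$$x^k-p^{k-1}=(N-k+1)(y^k-y^{k-1})+(g^k-y^k)$$
has norm at most $\eta$. ∎

**Proof of Theorem 4.1.** Write $\xi(\theta)=(\cos\theta,\sin\theta)$, $\beta=\arcsin\eta$ and $\tau=\tan\beta$.

*Upper bound.* Take a normalized run, and let $1\le j<N$. The vectors $p^j$, $d^j$ and $p^{j-1}=p^j+d^j$ all lie in the open half-plane $\{\langle w^j,\cdot\rangle>0\}$. We can therefore choose polar angles $\theta_j$ of $u^j$ and $\phi_j$ of $w^j$ so that
$$|\theta_j-\theta_{j-1}|<\pi,\qquad|\phi_j-\theta_j|<\pi/2 .$$
By (4), the angle between $d^j$ and $w^j$ is at most $\beta$. The direction of $p^{j-1}$ lies between those of $p^j$ and $d^j$. Hence
$$\theta_j>\theta_{j-1}\quad\Longrightarrow\quad\phi_j\le\theta_{j-1}+\beta, \tag{5}$$
and the mirror statement holds too. Let $I_j$ be the smallest interval containing $\theta_0,\dots,\theta_j$.

*Claim.* Let $\theta\in I_j\setminus I_{j-1}$, and let $\theta_i$, with $i<j$, be the endpoint of $I_{j-1}$ nearest to $\theta$. If $j\le k<N$ and $u^k=\xi(\theta)$, then $h_k\le h_ie^{\tau|\theta-\theta_i|}$.

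After a rotation and possibly a reflection, we have $\theta_{j-1}\le\theta_i=0<\theta\le\theta_j<\pi$. By (5), $-\pi/2<\phi_j\le\beta$. So $w^j=a(1,\tan\phi_j)$, where $0<a=\langle w^j,u^i\rangle\le h_i$ by Lemma 3.1(ii).

Put $w=h_i(1,\tau)$. Then $\langle w,u^i\rangle=h_i$, and
$$0<h_j=a(\cos\theta_j+\tan\phi_j\sin\theta_j)\le h_i(\cos\theta_j+\tau\sin\theta_j)=\langle w,u^j\rangle .$$
By Lemma 3.1(ii), the vector $w^k-w$ has nonpositive inner product with both $u^i$ and $u^j$. Since $u^k$ is a nonnegative combination of these two vectors,
$$h_k\le\langle w,u^k\rangle=h_i(\cos\theta+\tau\sin\theta)\le h_ie^{\tau\theta}.$$
This proves the claim.

Call $j$ a *record* if $j=0$ or $I_j\ne I_{j-1}$. The endpoints of each $I_j$ are attained at records. Since $h_0\le1$, the claim with $k=j$ gives, by induction, $h_j\le e^{\tau|I_j|}$ at every record.

Now let $j$ be the first index for which $I_j$ contains a polar angle $\theta$ of $u^{N-1}$. If $j=0$, then $h_{N-1}\le h_0\le1$ by Lemma 3.1(ii). Otherwise $I_{j-1}$ avoids $\theta+2\pi\mathbf Z$ and $|\theta-\theta_i|<\pi$, so $|I_{j-1}|+|\theta-\theta_i|<2\pi$. The claim with $k=N-1$ then gives $h_{N-1}\le e^{2\pi\tau}$. In both cases Lemma 3.1(i) yields
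$$\|g^N\|^2\le e^{4\pi\tau}+\eta^2 .$$

*Lower bound.* Fix $T\in(0,2\pi)$ and $\lambda\in(0,1)$, and put $b=\lambda\eta$. For $\theta\in[0,T]$ define
$$r(\theta)=\sqrt{1-b^2}+b\theta,\qquad y(\theta)=r(\theta)\xi(\theta),\qquad z(\theta)=y(\theta)+b\,\xi(\theta+\pi/2).$$
Let $Y$ and $Z$ be the images of $y$ and $z$. With $t=\theta-\theta'$,
$$r(\theta)-\langle z(\theta'),\xi(\theta)\rangle=r(\theta')(1-\cos t)+b(t-\sin t).$$
The ratio $|t-\sin t|/(1-\cos t)$ is bounded on $0<|t|\le T$. So for small $\eta$ the right side is positive whenever $t\ne0$, and also $r>1/2$.

Thus $z(\theta)$ is the only maximizer of $\langle\cdot,y(\theta)\rangle$ on $Z$, and Lemma 3.2 applies with $\kappa=b$. It gives a run with $\|g^0\|=\|z(0)\|=1$ and
$$\|g^N\|=\|z(T)\|\ge\sqrt{1-b^2}+bT .$$
Hence $\liminf_{\eta\to0}(A_2(\eta)-1)/\eta\ge\lambda T$. Let $\lambda\to1$ and $T\to2\pi$. ∎

**Proof of Theorem 4.2.** *Upper bound.* Take a normalized run. Put
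$$M=\min\{\|g^N\|,2\},\qquad K=\Big\lceil\frac{M-1}{4\eta}\Big\rceil,\qquad L_i=1+4(i-1)\eta\quad(1\le i\le K).$$
All the $L_i$ are smaller than $M$. By (3), for $i<j$,
$$\|v(L_i)-v(L_j)\|^2\ge\frac{2(L_j-L_i-2\eta)}{L_j-\eta}\ge2\eta(j-i).$$
If $K\le\eta^{-1/2}$, then $M-1\le4\sqrt\eta$. Otherwise Lemma B.1 gives
$$M-1\le4\eta K\le\frac{2C_0}{\ln^2K}\le\frac{8C_0}{\ln^2(1/\eta)}.$$
For small $\eta$ both bounds are below one, so $M=\|g^N\|$. This proves the upper bound.

*Lower bound.* Take the set $Z$ of Lemma B.2(i) with $J=\lceil\log_3(1/\eta)\rceil$. A maximizer $z'$ of $\langle\cdot,z\rangle$ on $Z$ satisfies $\langle z',z\rangle\ge\|z\|^2>\|z\|/2$. So Lemma 3.2 applies with $Y=Z$ and $\kappa=3^{-J-1}<\eta$.

We obtain a run with $\|g^0-z^-\|\le\eta$ and $\|g^N-z^+\|\le\eta$. Using (2) with $\epsilon=1+\eta$, and the fact that $A_3$ is nondecreasing,
$$A_3(\eta)\ge\frac{\sqrt{1+\frac12(2J+3)^{-2}}-\eta}{1+\eta}\ge1+\frac{c}{\ln^2(1/\eta)}$$
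for small $\eta$. ∎

**Proof of Theorem 5.1.** *Upper bound.* Suppose that $\|g^N\|>3^m$ in a normalized run, with $m\ge1$. Let $G$ be the Gram matrix of $v(3),v(3^2),\dots,v(3^m)$. By (3),
$$G_{ij}\le\frac{3^i+1}{3^j-1}\le\frac32\,3^{i-j}\qquad(i<j).$$
So the positive entries in each row, including the diagonal, sum to at most $5/2$. Since $\sum_{i,j}G_{ij}\ge0$, it follows that $\sum_{i,j}|G_{ij}|\le5m$.

The matrix $G$ has rank at most $n$ and entries in $[-1,1]$. The Cauchy–Schwarz inequality for its eigenvalues gives
$$m^2=(\operatorname{tr}G)^2\le n\sum_{i,j}G_{ij}^2\le5nm .$$
Hence $m\le5n$, and so $\|g^N\|\le3^{5n+1}$.

*Lower bound.* The bound is trivial for $n\le3$, so let $m=\lfloor n/4\rfloor\ge1$. Take $W\subset\mathbf R^4$ and $z^\pm$ from Lemma B.2(ii). Let $E_0,\dots,E_{m-1}$ embed $\mathbf R^4$ isometrically into disjoint coordinate blocks of $\mathbf R^n$. Define $Z$ as the union of the sets $\Lambda^iE_iW$, $0\le i<m$, and the quarter circles
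$$\big\{\cos\phi\;\Lambda^{i-1}E_{i-1}z^++\sin\phi\;\Lambda^iE_iz^-:\ 0\le\phi\le\pi/2\big\},\qquad1\le i<m .$$
The $i$-th quarter circle lies on the sphere of radius $\Lambda^i$. The set $Z$ is compact and connected, its points have norm at least one, and it contains points $y',y''$ of norms $1$ and $\Lambda^m$.

We show that
$$\langle q',q\rangle<\|q\|^2\qquad\text{for distinct }q,q'\in Z. \tag{6}$$
If $\|q'\|\le\|q\|$, this follows from $\|q-q'\|^2>0$. Otherwise the two points do not lie on the same quarter circle, so there is at most one block in which both are nonzero. If there is none, (6) is clear.

If the common block is the $i$-th, the components of $q$ and $q'$ in it are $\alpha\Lambda^iE_iz$ and $\alpha'\Lambda^iE_iz'$. Here $\alpha,\alpha'\in(0,1]$, the points $z,z'$ belong to $W$, and $\Lambda^i\|z\|=\|q\|<\|q'\|=\Lambda^i\|z'\|$. Thus $z\ne z'$, and
$$\langle q',q\rangle=\alpha\alpha'\Lambda^{2i}\langle z',z\rangle<\Lambda^{2i}\|z\|^2=\|q\|^2 .$$

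By (6), $\partial F_Z(q)=\{q\}$ for every $q\in Z$. For any $\eta>0$, Lemma 3.2 with $Y=Z$ and $\kappa=0$ gives a run with $g^0=y'$ and $g^N=y''$. ∎

**Proof of Corollary 6.1.** By scaling we may take $\mu=1$.

(i) Let $x^*$ be the minimizer nearest to $x^0$. Put $r=\|x^0-x^*\|$ and $K=\lceil r/\delta\rceil$. We first reprove the first-passage estimate of [12] in the form that we need.

We have $\|p^k-x^*\|^2\le\|x^k-x^*\|^2-2(F_k-F^*)$ and $\|x^{k+1}-x^*\|\le\|p^k-x^*\|+\delta$. By induction,
$$\|p^k-x^*\|^2+2\sum_{j=0}^k(F_j-F^*)\le(r+k\delta)^2 .$$
Suppose that $K\ge1$ and $\|g^j\|>3\delta$ for all $j\le K$. Then $F_{j-1}-F_j\ge\|g^j\|(\|g^j\|-\delta)>6\delta^2$. The last display with $k=K$ gives $6\delta^2K(K+1)\le4K^2\delta^2$, which is false. If $K=0$, then $g^0=0$.

So $\|g^j\|\le3\delta$ for some $j\le K$. Now apply (2) with $\epsilon=3\delta$, together with Theorem 5.1.

(ii) By scaling we may also take $\delta=2$. The run constructed in the proof of Theorem 5.1 starts at $x^0=(N+1)y'$ and ends with $p^N=0$. Continue it with the iterates $(j+1)y'$, $j=1,\dots,N$. Their proximal points are $jy'$, so each error equals $2y'$ and has norm $2$. The last of these iterates is $x^0$, so the sequence can be repeated periodically.

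Finally, replace $F_Z$ by $\max\{F_Z,\sigma\|\cdot\|^\gamma\}$. This function satisfies $\gamma$-HG. For small $\sigma>0$ it agrees with $F_Z$ on an open ball containing all the proximal points, so the sequence remains an IPPA sequence. ∎

## Appendix B

The first lemma is a quantitative form of the two-dimensional obstruction in [1, 4]. Ordinary packing only gives $\lambda K=O(1)$, and Theorem 4.2 depends on the extra factor $\ln^{-2}K$.

**Lemma B.1.** *There is an absolute constant $C_0$ with the following property. If $K\ge2$, $\lambda>0$, and $v_1,\dots,v_K\in S^2$ satisfy $\|v_i-v_j\|^2\ge\lambda|i-j|$ for all $i,j$, then*
$$\lambda K\le\frac{C_0}{\ln^2K}.$$

*Proof.* Since $\lambda\le4$, we may assume $K\ge9$. Dilate the sphere to radius $R=\sqrt{8/\lambda}$. The resulting points $x_i$ satisfy $\|x_i-x_j\|^2\ge8|i-j|$. On this sphere define
$$D_i(x)=\min_j\big(1+\|x-x_j\|^2+|i-j|\big)^{1/2},\qquad\rho(x)=\min_j\big(1+\|x-x_j\|^2\big)^{1/2}.$$
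Let $j(x)$ be an index attaining the second minimum.

*Step 1: a pointwise estimate.* For every $j$,
$$8|j-j(x)|\le\|x_j-x_{j(x)}\|^2\le4\|x-x_j\|^2 .$$
If $j$ attains the minimum in $D_i(x)$, it follows that
$$1+\tfrac12\|x-x_j\|^2+|i-j(x)|\le D_i(x)^2\le\rho(x)^2+|i-j(x)| .$$
Hence $\|x-x_j\|\le\sqrt2\,\rho(x)$, and
$$D_i(x)^2\ge\tfrac12\rho(x)^2+|i-j(x)|. \tag{7}$$
The function $D_i$ is a minimum of finitely many smooth functions. So its tangential gradient satisfies $\|\nabla D_i\|\le\sqrt2\,\rho/D_i$ almost everywhere. Since $\rho\ge1$, we get almost everywhere
$$\sum_i\frac{\|\nabla D_i\|}{D_i^2}\le\sum_{l\in\mathbf Z}\frac{\sqrt2\,\rho}{(\rho^2/2+|l|)^{3/2}}\le\frac4{\rho^2}+8\le12. \tag{8}$$

*Step 2: growth of the sublevel sets.* Let $\Omega_i(t)=\{D_i<t\}$, let $V_i(t)$ be its area, and put $c_0=1/192$. We prove by induction on $m\ge1$, for all $i$, that
$$4^m\le K\ \text{ and }\ V_i(2^m)\le2\pi R^2\quad\Longrightarrow\quad V_i(2^m)\ge c_0^2m^24^m. \tag{9}$$
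The set $\Omega_i(2^m)$ contains the cap of chordal radius $\sqrt{4^m-1}$ about $x_i$. This cap has area $\pi(4^m-1)\ge4^m$, which settles $m\le5$.

Let $m\ge6$. There are at least $4^{m-1}$ indices $i'$ with $|i'-i|\le4^{m-1}$. Since $|D_i^2-D_{i'}^2|\le|i-i'|$, each of them satisfies $\Omega_{i'}(2^{m-1})\subset\Omega_i(2^m)$.

So for $t\le2^{m-1}$ the set $\Omega_{i'}(t)$ has area at most $2\pi R^2$. By the isoperimetric inequality, its boundary has length at least $\sqrt{2\pi V_{i'}(t)}$. The coarea formula and the induction hypothesis give
$$\int_{\Omega_i(2^m)}\frac{\|\nabla D_{i'}\|}{D_{i'}^2}\ge\int_2^{2^{m-1}}\frac{\sqrt{2\pi V_{i'}(t)}}{t^2}\,dt\ge\sum_{l=1}^{m-2}\frac{\sqrt{2\pi}\,c_0\,l\,2^l}{2^{l+1}}\ge\frac{c_0m^2}4 .$$
Summing over $i'$ and using (8) gives $12V_i(2^m)\ge4^{m-2}c_0m^2$. This is (9).

*Step 3: conclusion.* Let $m\ge1$ be the largest integer with $2\cdot4^m\le K-1$. By (7), the sets $\Omega_1(2^m)$ and $\Omega_K(2^m)$ are disjoint. One of them therefore has area at most $2\pi R^2$, and (9) yields
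$$c_0^2m^24^m\le2\pi R^2=16\pi/\lambda .$$
Since $4^m>(K-1)/8$, the lemma follows. ∎

The second lemma uses Whitney's construction [15], with the cubes visited in Peano's order and the gaps chosen for our purpose.

**Lemma B.2.** *(i) For each integer $J\ge0$ there is a compact connected set $Z\subset\{z\in\mathbf R^3:\|z\|\ge1\}$ containing points $z^\pm$ with $\|z^-\|=1$ and $\|z^+\|^2=1+\frac12(2J+3)^{-2}$, such that*
$$z,z'\in Z,\quad\langle z',z\rangle\ge\|z\|^2\quad\Longrightarrow\quad\|z'-z\|\le3^{-J-1}.$$

*(ii) There is a compact connected set $W\subset\{z\in\mathbf R^4:\|z\|\ge1\}$ containing points $z^\pm$ with $\|z^-\|=1$ and $\|z^+\|=\Lambda$, such that $\langle z',z\rangle<\|z\|^2$ for all distinct $z,z'\in W$.*

*Proof.* Let $d\in\{2,3\}$. Say that a pair $(\Gamma,\varphi)$ has *type* $(s,m,\epsilon)$ if:

- $\Gamma\subset[0,s]^d$ is compact and connected, and contains two opposite corners of the cube, called the entry and the exit;
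- $\varphi:\Gamma\to[0,m]$ is continuous, and equals $0$ at the entry and $m$ at the exit;
- $|\varphi(x)-\varphi(y)|\le\|x-y\|^2+\epsilon$ for all $x,y\in\Gamma$.

The diagonal of the cube, with affine $\varphi$, has type $(s,m,m)$.

*Step 1: a recursion.* We show that if $0<a\le s$ and $3^dm\le a^2$, then a pair of type $(s,m,\epsilon)$ yields one of type $(3s+2a,3^dm,\epsilon)$.

Consider the cubes $Q_b=(s+a)b+[0,s]^d$ for $b\in\{0,1,2\}^d$. Visit them in snake order from $(0,\dots,0)$ to $(2,\dots,2)$: the first coordinate moves fastest, and each coordinate reverses direction whenever a later one changes. Take $(s+a)b+s\,c(b)$ as the entry of $Q_b$, where
$$c_k(b)=\sum_{l\ne k}b_l\bmod2,$$
and take the opposite corner as its exit.

When $b_k$ changes, all earlier coordinates equal $0$ or $2$. So $b_k$ increases exactly when $c_k(b)=0$. The change preserves $c_k$ and flips every other coordinate of $c$. Hence the exit of each cube faces the entry of the next. Join them by a segment of length $a$, which is orthogonal to the facing sides.

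Place a reflected copy of $\Gamma$ in each cube, matching entries and exits. On the $i$-th copy, $0\le i<3^d$, use the function $\varphi+im$. Extend it by constants along the joining segments. The new set is connected and the new function is continuous.

It remains to check the inequality for two points $x,y$. It is clear if they lie in the same cube or the same segment. Suppose that $x$ lies on a segment attached at a corner $q$ to the cube containing $y$. Then $q$ is the projection of $x$ onto that cube, so $\|q-y\|\le\|x-y\|$, and the function has the same value at $x$ and $q$.

In all other cases, $x$ and $y$ lie in disjoint closed faces of a rectangular grid with spacings $s$ and $a$. Then $\|x-y\|^2\ge a^2\ge3^dm$, which is at least the whole range of the function.

*Step 2: iteration.* For $d=2$, start from type $(3,1,1)$ and use $a=3^{j+1}$ at step $j=0,\dots,J-1$. This produces type $((2J+3)3^J,9^J,1)$. Rescaling gives type $(1,(2J+3)^{-2},\epsilon)$ with $\sqrt\epsilon\le3^{-J-1}$.

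For $d=3$, start from $s=5^{-J}$ and $m=\epsilon=27^{-J}/25$, and use $a=s$ at every step. At step $j<J$ the required condition is $27^{j+1-J}\le25^{j+1-J}$, which holds. We obtain type $(1,1/25,27^{-J}/25)$.

Let $J\to\infty$ and take a Hausdorff limit of a subsequence of the graphs of these functions. The limit is compact and connected, and it satisfies the inequality with $\epsilon=0$. It is therefore the graph of a pair of type $(1,1/25,0)$.

*Step 3: lifting.* Given a pair of type $(1,m,\epsilon)$, translate $\Gamma$ into $[-\frac12,\frac12]^d$ and put
$$z(x)=\Big(x,\ \sqrt{1+\tfrac12\varphi(x)-\|x\|^2}\Big)\in\mathbf R^{d+1}.$$
The image is compact and connected, and $\|z(x)\|^2=1+\varphi(x)/2$. Let $z^-$ and $z^+$ be the images of the entry and the exit. If two points of the image satisfy $\langle z',z\rangle\ge\|z\|^2$, then
$$\|z'-z\|^2\le\|z'\|^2-\|z\|^2\le\tfrac12\big(\|z'-z\|^2+\epsilon\big),$$
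so $\|z'-z\|\le\sqrt\epsilon$. The two pairs from Step 2 now give (i) and (ii). ∎
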